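\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\n}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Pin}{\Pi_{\mathrm{in}}}
\newcommand{\Pinx}{\Pi_{\mathrm{in},x}}
\newcommand{\Pout}{\Pi_{\mathrm{out},x}}
\newcommand{\tA}{\tilde A}
\newcommand{\tB}{\tilde B}
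\newcommand{\tG}{\tilde G}
\newcommand{\tK}{\tilde K}
\newcommand{\tP}{\tilde P}
\newcommand{\tLam}{\tilde\Lambda}

\title{\bfseries A short proof of the Nystr\"om convergence rates\\
for Koopman linear quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the guarantees of
Caldarelli et al.\ for the linear quadratic regulator built on a
Nystr\"om--Koopman model. With $m$ landmarks, and up to logarithms, the error on
the Riccati operator is of order $m^{-1/2}$ and the excess cost is of order
$m^{-1}$. The control estimates follow from completing a square and from Young's
convolution inequality. The sampling estimate follows from Jensen's inequality
and Pascal's rule. No fixed-point theorem, continuity result for Riccati
equations, or matrix concentration inequality is used. The constants improve on
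the original ones, and a lower bound assumed on the Riccati operator is no
longer needed.
\end{abstract}

\section{Introduction}

The Koopman approach to control replaces a nonlinear system with a linear model
acting on a lifted state, for which a linear quadratic regulator (LQR) can be
designed~\cite{korda}. Lifting to a reproducing kernel Hilbert space (RKHS)
gives a flexible but expensive model, and the Nystr\"om method~\cite{williams}
compresses it to the span of $m$ random landmarks. Caldarelli et
al.~\cite{source} quantified the price of this compression. Their result is a
chain of three estimates, on the transition operator
\cite[Theorem~5]{source}, on the Riccati operator \cite[Lemma~6]{source}, and on
the LQR objective \cite[Theorem~8]{source}.

Most of their proof is spent on the Riccati estimate. Following Konstantinov et
al.~\cite{konstantinov} and Mania et al.~\cite{mania}, they write the error as
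the fixed point of a nonlinear map, and use ten auxiliary statements to show
that this map contracts a small set. Other routes are known, under other
hypotheses. The direct argument in~\cite{mania} requires controllability, which
fails for a Nystr\"om model. The self-bounding ODE method of Simchowitz and
Foster~\cite{simchowitz}, extended to Hilbert spaces by Perdomo et
al.~\cite{perdomo}, differentiates the Riccati solution along a path of systems
and takes a state weight that is bounded below.

The work closest to ours is that of Newton et al.~\cite{newton}, who treat
stabilizable and detectable systems in finite dimension. They bound the
perturbed Riccati solution from above by running the nominal gain on the
perturbed system. For the lower bound they exchange the two systems. This calls
for a stability margin of the perturbed optimal loop, which they obtain from the
continuity theorem of~\cite{konstantinov}, and the admissible perturbation size
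remains implicit.

In this paper, we use the same test gain for the upper bound, but we never
exchange the systems. We complete the square with the \emph{exact} Riccati
operator along a trajectory of the \emph{Nystr\"om} model. Such a trajectory can
be large only if its input is far from the exact feedback law, and the completed
square charges for precisely this deviation. The charge absorbs the part of the
model error that is not known in advance to be small. As a result, one
inequality gives both sides of the Riccati estimate, with an explicit radius.

Our contributions are as follows:
\begin{itemize}
\item we prove the Riccati estimate from a single inequality on trajectories,
without the hypothesis $\sigma_{\min}(P)\ge1$ of~\cite{source};
\item we obtain the estimate on the objective from the same two elementary
lemmas, with a smaller constant and on a larger range of errors;
\item we prove the Nystr\"om estimate from first principles,
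whereas~\cite{source} adapts a lemma of Rudi et al.~\cite{rudi} that rests on an
operator Bernstein inequality.
\end{itemize}
The only control-theoretic result that we import is the classical existence
theorem for the stabilizing Riccati solution~\cite{hager}, which is needed to
state the problem.

Section~\ref{s:background} fixes the notation. Sections~\ref{s:id}
and~\ref{s:lqr} recall the two models and the control problem.
Section~\ref{s:theory} states the estimates and checks that they imply those
of~\cite{source}. The appendices contain the complete proofs.

\section{Background and notation}\label{s:background}

States lie in $\R^d$ and inputs in $\R^{n_u}$. We fix a positive definite kernel
$k$ on $\R^d$, with RKHS $\cH_1$ and feature map $\psi(x)=k(x,\cdot)$, and we
set $\cH=\cH_1\times\R^{n_u}$. The training triples $(x_i,u_i,x_{i+1})$,
$1\le i\le n$, are deterministic. Only the landmarks are random.

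\paragraph*{Notations}
Hilbert spaces are real and operators are bounded. For an operator $X$, we write
$\n X$ for its norm, $X^*$ for its adjoint, $\rho(X)$ for its spectral radius,
and $\n X_+=1+\n X$. The positive semi-definite order is $\preceq$. For an
orthogonal projector, $\Pi^\perp=I-\Pi$, and for a vector,
$(a\otimes a)f=\ip{a,f}a$. For a sequence $y=(y_t)_{t\ge0}$ we put
$\n y_N=(\sum_{t=0}^N\n{y_t}^2)^{1/2}$, whose limit in $N$ is $\n y_{\ell^2}$.
Operators act on sequences term by term.

\section{Koopman system identification}\label{s:id}

\subsection{The exact kernel model}
The sampling operators $S_x,Z_x:\cH_1\to\R^n$ and $S:\cH\to\R^n$ are
\[
S_xz=\tfrac1{\sqrt n}\big(z(x_i)\big)_i,\qquad
Z_xz=\tfrac1{\sqrt n}\big(z(x_{i+1})\big)_i,\qquad
S(z,u)=S_xz+\tfrac1{\sqrt n}\big(\ip{u_i,u}\big)_i .
\]
Ridge regression with parameter $\gamma>0$ gives the transition operator
\begin{equation}\label{e:G}
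G=[A,B]=Z_x^*(SS^*+\gamma I)^{-1}S ,
\end{equation}
and hence the \emph{exact model} $z_{t+1}=Az_t+Bu_t$ in $\cH_1$.

\subsection{The Nystr\"om model}
Take two uniform samples of $m$ indices from $\{1,\dots,n\}$, with or without
replacement. The two samples may depend on each other, and in particular they
may coincide. Let $\Pinx$ be the orthogonal projector onto the span of the
$\psi(x_i)$ with $i$ in the first sample, and $\Pout$ the one onto the span of
the $\psi(x_{i+1})$ with $i$ in the second. With $\Pin(z,u)=(\Pinx z,u)$, the
operator
\begin{equation}\label{e:tG}
\tG=[\tA,\tB]=\Pout Z_x^*(S\Pin S^*+\gamma I)^{-1}S\Pin
\end{equation}
defines the \emph{Nystr\"om model} $z_{t+1}=\tA z_t+\tB u_t$.

\section{The Koopman LQR}\label{s:lqr}

Both models are given the same cost, with weights $Q\succeq0$ on $\cH_1$ and
$R\succ0$ on $\R^{n_u}$:
\[
\cC(z,u)=\sum_{t\ge0}\big(\ip{z_t,Qz_t}+\ip{u_t,Ru_t}\big).
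\]

\paragraph*{LQR for the exact model}
The Riccati operator $P$, the gain $K$ and the closed loop $L$ satisfy
\begin{equation}\label{e:dare}
P=Q+A^*PA-K^*\Lambda K,\quad \Lambda=R+B^*PB,\quad
K=-\Lambda^{-1}B^*PA,\quad L=A+BK .
\end{equation}
We denote by $\cJ$ the cost of the exact model under the feedback $u_t=Kz_t$,
started at $z_0=\psi(x_0)$.

\paragraph*{LQR for the Nystr\"om model}
The same equations for $(\tA,\tB)$ define $\tP,\tLam,\tK$ and $\tilde L$. We
denote by $\hat\cJ$ the cost of the \emph{exact} model under the feedback
$u_t=\tK z_t$, started at the same $z_0$.

\section{Theoretical analysis}\label{s:theory}

\paragraph*{Layout}
After listing the hypotheses in Section~\ref{s:hyp}, we bound $\tG-G$ in
Section~\ref{s:G}, $\tP-P$ in Section~\ref{s:P}, and $\hat\cJ-\cJ$ in
Section~\ref{s:J}. Each bound is followed by a comparison with its counterpart
in~\cite{source}.

\subsection{Hypotheses}\label{s:hyp}

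\begin{assumption}[Bounded kernel]\label{a:kernel}
For some $\kappa>0$, we have $k(x,x)\le\kappa^2$ for all $x$.
\end{assumption}
Thus $\n{\psi(x)}\le\kappa$, and $\n{Z_x}\le\kappa$ by the Cauchy--Schwarz
inequality.

\begin{assumption}[Stabilizability and detectability, \cite{hager}]\label{a:lqr}
There is a gain $M$ with $\rho(A+BM)<1$. There are integers $s,t\ge0$ and
constants $b\in[0,1)$, $b'>0$ such that $\n{A^tz}\ge b\n z$ implies
$\sum_{i=0}^s\ip{A^iz,QA^iz}\ge b'\n z^2$. The same two properties hold for
$(\tA,\tB)$.
\end{assumption}
By \cite[Theorem~9]{hager}, the two Riccati equations then have unique solutions
$P,\tP\succeq0$, and $\rho(L)<1$, $\rho(\tilde L)<1$. We make no other use of
Assumption~\ref{a:lqr}. We fix $\zeta\in[\rho(L),1)$ and set
\[
\tau=\sup_{t\ge0}\n{L^t}\zeta^{-t}\ge1,\qquad
\beta=\frac{\tau^2}{1-\zeta^2}\ge1 .
\]
We take $\tau<\infty$, which is automatic if $\zeta>\rho(L)$. Otherwise the
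bounds of~\cite{source} carry no information.

\subsection{Accuracy of the transition operator}\label{s:G}

\begin{theorem}[Convergence rate for $\tG-G$]\label{t:G}
Let Assumption~\ref{a:kernel} hold, and let $\gamma>0$ and $\delta\in(0,1)$.
With probability at least $1-\delta$,
\begin{equation}\label{e:epsm}
\n{\tG-G}\le\epsilon_m:=
\Big(\frac{5\kappa}{4\gamma}+\frac1{2\sqrt\gamma}\Big)\,
\kappa\sqrt{\frac6m\log\frac{8m}{5\delta}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:G}.
\end{proof}

The bound of \cite[Theorem~5]{source} is the sum of
$(\kappa/\gamma+\gamma^{-1/2})\,\kappa\sqrt{(48/m)\log(8m/(5\delta))}$ and a
second positive term. The first term alone exceeds $2\epsilon_m$. Since $\tA-A$
and $\tB-B$ are blocks of $\tG-G$, they obey~\eqref{e:epsm} as well.

\subsection{Convergence of the Riccati operator}\label{s:P}

\begin{lemma}[Convergence rate for $\tP-P$]\label{l:P}
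Let Assumption~\ref{a:lqr} hold. Suppose that $\n{\tA-A}\le\epsilon$ and
$\n{\tB-B}\le\epsilon$, where
\begin{equation}\label{e:smallP}
24\,\epsilon\beta^2\,\n K_+\n P_+\n B_+^2\n{R^{-1}}_+\le1 .
\end{equation}
Then $\n{\tP-P}\le5\,\epsilon\beta\,\n K_+\n P$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:P}.
\end{proof}

To recover \cite[Lemma~6]{source}, note that its hypotheses include
\[
12\,\epsilon\beta^2\big(\n L_+^2+\n P_+\big)
\n A_+^2\n P_+^2\n B_+^3\n{R^{-1}}_+^2<1 .
\]
The sum in parentheses is at least $2$, and $\n K_+\le\n P_+\n{R^{-1}}_+$
by~\eqref{e:K} below. Hence~\eqref{e:smallP} holds, and
\[
\n{\tP-P}\le5\,\epsilon\beta\,\n P_+^2\n{R^{-1}}_+
\le6\,\epsilon\beta\,\n A_+^2\n P_+^2\n B_+\n{R^{-1}}_+ .
\]
The last expression is the bound of~\cite{source}.

\begin{remark}
The further conditions $\epsilon<\n B$ and $P\succeq I$ of~\cite{source} are not
used. The second one is a real restriction. Indeed, $P-Q$ has finite rank
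because $A$ does. If $Q$ is compact and $\cH_1$ is infinite-dimensional, no
rescaling of the weights can give $P\succeq I$.
\end{remark}

\subsection{Convergence of the LQR objective}\label{s:J}

Let $\Gamma=1+\max\{\n A,\n B,\n P,\n K\}$.

\begin{theorem}[Convergence rate for $\hat\cJ-\cJ$]\label{t:J}
Let Assumptions~\ref{a:kernel} and~\ref{a:lqr} hold, and let $R\succeq I$.
Suppose that $\n{\tA-A}$, $\n{\tB-B}$ and $\n{\tP-P}$ are at most $g$, where
\begin{equation}\label{e:smallJ}
6\,\n B\,\tau\,\Gamma^{3/2}g\le1-\zeta .
\end{equation}
Then
\[
0\le\hat\cJ-\cJ\le36\,\n R\,\Gamma^6g^2\kappa^2\,\frac{\tau^2}{1-\zeta^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:J}.
\end{proof}

Taking $g=g(\epsilon)$ gives \cite[Theorem~8]{source}, which has $\Gamma^2$ in
place of $\Gamma^{3/2}$ in the hypothesis and $\Gamma^9$ in place of $\Gamma^6$
in the conclusion.

\begin{remark}\label{r:g}
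In \cite[Theorem~8]{source}, $\epsilon$ bounds the errors on $A$ and $B$, and
$g(\epsilon)$ bounds the error on $P$. The convention $g(\epsilon)\ge\epsilon$
is imposed in the proof there, and in \cite[Theorem~1]{mania}, but it is missing
from the printed statement. We keep it. Appendix~\ref{app:ex} shows that the
statement is false without it.
\end{remark}

Applying the three estimates in turn gives the rates.

\begin{corollary}
Let Assumptions~\ref{a:kernel} and~\ref{a:lqr} hold, let $R\succeq I$, and set
$c=\max\{1,5\beta\n K_+\n P\}$. Let $m$ be so large that
$\epsilon=\epsilon_m$ satisfies~\eqref{e:smallP} and $g=c\,\epsilon_m$
satisfies~\eqref{e:smallJ}. With probability at least $1-\delta$,
\[
\n{\tP-P}\le c\,\epsilon_m,\qquad
\hat\cJ-\cJ\le36\,\n R\,\Gamma^6c^2\kappa^2\beta\,\epsilon_m^2 .
\]
\end{corollary}

\section{Conclusions}

We have reproved the Nystr\"om guarantees of~\cite{source} with smaller
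constants and fewer hypotheses. The main saving comes from measuring every
trajectory against the exact closed loop, so that no quantitative information on
the Nystr\"om closed loop is required. As in~\cite{source}, the results compare
two data-driven linear models, and do not address their distance from the
underlying nonlinear system.

\appendix

\section{Convergence rate for the transition operator}\label{app:G}

We reduce Theorem~\ref{t:G} to a bound on a projection error, which is proved in
Section~\ref{app:sampling}.

\subsection{Proof of Theorem~\ref{t:G}}

For $X:\cH\to\R^n$, let
$h(X)=(XX^*+\gamma I)^{-1}X=X(X^*X+\gamma I)^{-1}$. Its singular values have the
form $\sigma/(\sigma^2+\gamma)$, so $\n{h(X)}\le1/(2\sqrt\gamma)$. Moreover,
\begin{align*}
h(X)-h(Y)
&=(XX^*+\gamma I)^{-1}\big[X(Y^*Y+\gamma I)-(XX^*+\gamma I)Y\big]
  (Y^*Y+\gamma I)^{-1}\\
&=\gamma(XX^*+\gamma I)^{-1}(X-Y)(Y^*Y+\gamma I)^{-1}-h(X)(X-Y)^*h(Y),
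\end{align*}
so $h$ is Lipschitz with constant $5/(4\gamma)$. By~\eqref{e:G}
and~\eqref{e:tG},
\[
G-\tG=\Pout^\perp Z_x^*\,h(S)+\Pout Z_x^*\big[h(S)-h(S\Pin)\big],
\]
and therefore
\[
\n{G-\tG}\le\frac1{2\sqrt\gamma}\n{Z_x\Pout^\perp}
+\frac{5\kappa}{4\gamma}\n{S_x\Pinx^\perp}.
\]
Apply Lemma~\ref{l:sampling} to the vectors $\psi(x_{i+1})/\kappa$ and to the
vectors $\psi(x_i)/\kappa$, and take a union bound. \qed

\subsection{The projection error}\label{app:sampling}

We reveal the landmarks one at a time. The resulting one-step
bound~\eqref{e:onestep} is the uniform-sampling version of the expected residual
update used by Chen et al.~\cite{chen} for randomly pivoted Cholesky.
Operator-norm bounds for that algorithm appear in~\cite{epperly,continuous}, and
the latter also works with powers of (shifted) residual eigenvalues. For uniform
sampling the recursion on moments is linear, and Pascal's rule solves it.

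\begin{lemma}\label{l:sampling}
Let $a_1,\dots,a_n$ lie in the unit ball of $\cH_1$, and let
$Wf=n^{-1/2}(\ip{a_i,f})_i$. Draw $m$ indices uniformly, with or without
replacement, and let $\Pi_m$ be the orthogonal projector onto the span of the
corresponding $a_i$. For $\delta\in(0,1)$, with probability at least
$1-\delta/2$,
\[
\n{W\Pi_m^\perp}^2\le\frac6m\log\frac{8m}{5\delta}.
\]
\end{lemma}

\begin{proof}
Continue the sampling indefinitely, with arbitrary draws once every index has
appeared. Let $\Pi_j$ be the projector after $j$ draws, $\E_j$ the expectation
given these draws, and $M_j=W\Pi_j^\perp W^*\in\R^{n\times n}$. Then
$0\preceq M_{j+1}\preceq M_j$, $\tr M_0\le1$ and $\n{M_m}=\n{W\Pi_m^\perp}^2$.

If the next index is $i$, then $\Pi_{j+1}-\Pi_j$ projects onto the span of
$r_i=\Pi_j^\perp a_i$. As $\n{r_i}\le1$, this projector dominates
$r_i\otimes r_i$. An index with $r_i\ne0$ has not been drawn yet, so it comes
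next with probability at least $1/n$. Since
$\frac1n\sum_ir_i\otimes r_i=\Pi_j^\perp W^*W\Pi_j^\perp$, we get
\begin{equation}\label{e:onestep}
\E_j[M_j-M_{j+1}]\succeq W\Pi_j^\perp W^*W\Pi_j^\perp W^*=M_j^2 .
\end{equation}

Let $p\ge0$ be an integer. For a unit eigenvector $f$ of $M_{j+1}$ with
eigenvalue $\lambda$, Jensen's inequality gives
$\lambda^p\le\ip{f,M_jf}^p\le\ip{f,M_j^pf}$. Multiplying by $\lambda$ and
summing over an eigenbasis, we find $\tr M_{j+1}^{p+1}\le\tr(M_{j+1}M_j^p)$.
By~\eqref{e:onestep}, the nonnegative numbers $\mu_{j,p}=\E\tr M_j^{p+1}$
therefore satisfy
\[
\mu_{j+1,p}+\mu_{j,p+1}\le\mu_{j,p}.
\]
By Pascal's rule, $\sum_{j+p=N}\binom Np\mu_{j,p}$ is nonincreasing in $N$.
Keeping a single term gives $\binom{m+p}p\mu_{m,p}\le\mu_{0,0}\le1$.

Now take $p=\lceil\log(m/\delta)\rceil\ge1$. Since $\binom{m+p}p\ge(m/p)^p$,
Markov's inequality yields
\[
\mathbb P\Big(\n{M_m}>\frac{ep}m\Big)
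\le\Big(\frac m{ep}\Big)^{p+1}\Big(\frac pm\Big)^p
=\frac{me^{-p}}{ep}\le\frac\delta2 .
\]
Finally, $ep\le e\log(m/\delta)+e\le6\log(8m/(5\delta))$, because
$e<6\log(8/5)$.
\end{proof}

\section{Convergence rate for the Riccati operator}\label{app:P}

\subsection{Two lemmas on trajectories}

Both lemmas are classical. The first is the completion of squares with a
disturbance. Without the disturbance, it is the cost difference formula used
in~\cite{fazel,mania,source}.

\begin{lemma}\label{l:square}
Let $z,u$ be square-summable sequences, and set $v_t=u_t-Kz_t$ and
$w_t=z_{t+1}-Az_t-Bu_t$. Then
\begin{equation}\label{e:cost}
\cC(z,u)=\ip{z_0,Pz_0}+\sum_{t\ge0}\ip{v_t,\Lambda v_t}
+\sum_{t\ge0}\ip{Pw_t,2z_{t+1}-w_t}.
\end{equation}
\end{lemma}
\begin{proof}
Expanding both sides with~\eqref{e:dare} shows that, for any $z_t$ and $u_t$,
\begin{equation}\label{e:bellman}
\ip{z_t,Qz_t}+\ip{u_t,Ru_t}+\ip{Az_t+Bu_t,P(Az_t+Bu_t)}
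=\ip{z_t,Pz_t}+\ip{v_t,\Lambda v_t}.
\end{equation}
Substitute $Az_t+Bu_t=z_{t+1}-w_t$ and sum over $t$. The terms $\ip{z_t,Pz_t}$
telescope.
\end{proof}

Taking $w=0$, we see that $\ip{z_0,Pz_0}$ is the least cost of a square-summable
trajectory of the exact model from $z_0$, and that it is attained by $u=Kz$.
Taking $v_t=0$ in~\eqref{e:bellman} gives $K^*RK\preceq P$, so
\begin{equation}\label{e:K}
\n K^2\le\n{R^{-1}}\n P .
\end{equation}
Both facts hold equally for the Nystr\"om model, with $\tP$ and $\tK$.

\begin{lemma}\label{l:young}
Let $z_{t+1}=Lz_t+y_t$, and let $D$ be an operator with
$\n{DL^t}\le\theta\tau\zeta^t$ for all $t\ge0$. Then, for every $N$,
\[
\n{Dz}_N\le\theta\Big(\sqrt\beta\,\n{z_0}+\frac\tau{1-\zeta}\n y_N\Big).
\]
In particular, this holds for $D=I$ with $\theta=1$.
\end{lemma}
\begin{proof}
We have $Dz_t=DL^tz_0+\sum_{j<t}DL^{t-1-j}y_j$. The sequence
$(\tau\zeta^t)_{t\ge0}$ has $\ell^2$ norm $\sqrt\beta$ and $\ell^1$ norm
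$\tau/(1-\zeta)$. Apply Young's inequality to the convolution.
\end{proof}

\subsection{Proof of Lemma~\ref{l:P}}

Put $\eta=\epsilon\n K_+$ and $\alpha=5\eta\beta\n P$.
Condition~\eqref{e:smallP} gives
\begin{equation}\label{e:eta}
\eta\le\eta\beta\le\tfrac1{24},\qquad
20\,\eta\beta^2\n P\n B_+^2\le\n{R^{-1}}^{-1}.
\end{equation}
Let $(z,u)$ be any trajectory of the Nystr\"om model for which $v=u-Kz$ is
square-summable. With $w$ as in Lemma~\ref{l:square},
\[
z_{t+1}=Lz_t+Bv_t+w_t,\qquad w_t=(\tA-A)z_t+(\tB-B)(Kz_t+v_t).
\]
Set $s_N=\n z_N+\n v_N$, so that $\n w_N\le\eta s_N$. Since
$\tau/(1-\zeta)\le2\beta$, Lemma~\ref{l:young} gives
\[
s_N\le\sqrt\beta\,\n{z_0}+2\beta\n B_+\n v_{\ell^2}+2\beta\eta\,s_N .
\]
As $2\beta\eta\le1/12$, we can absorb the last term and let $N\to\infty$:
\[
s:=\n z_{\ell^2}+\n v_{\ell^2}
\le\tfrac{12}{11}\big(\sqrt\beta\,\n{z_0}+2\beta\n B_+\n v_{\ell^2}\big).
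\]
In particular, Lemma~\ref{l:square} applies. Since
$2(2+\frac1{24})(\frac{12}{11})^2<5$, the last sum in~\eqref{e:cost} is bounded
in absolute value by
\[
\n P\,\eta(2+\eta)s^2
\le5\eta\n P\big(\beta\n{z_0}^2+4\beta^2\n B_+^2\n v_{\ell^2}^2\big)
\le\alpha\n{z_0}^2+V,
\]
where $V=\sum_t\ip{v_t,\Lambda v_t}$. The last step uses~\eqref{e:eta} and
$\Lambda\succeq R\succeq\n{R^{-1}}^{-1}I$. We have proved that
\begin{equation}\label{e:key}
-\alpha\n{z_0}^2\le\cC(z,u)-\ip{z_0,Pz_0}\le\alpha\n{z_0}^2+2V .
\end{equation}

We apply~\eqref{e:key} to two inputs, from an arbitrary $z_0\in\cH_1$. The input
$u=\tK z$ is admissible because $\rho(\tilde L)<1$, and its cost equals
$\ip{z_0,\tP z_0}$. The left inequality then gives $\tP-P\succeq-\alpha I$. The
input $u=Kz$ has $v=0$ and $V=0$. Its trajectory is square-summable, as shown
above, so its cost is at least $\ip{z_0,\tP z_0}$. The right inequality then
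gives $\tP-P\preceq\alpha I$. Hence $\n{\tP-P}\le\alpha$. \qed

\section{Proof of Theorem~\ref{t:J}}\label{app:J}

We compare the equations for the two gains, as in~\cite{mania,newton}, and
conclude with a small-gain argument~\cite{zames}. Let $D=\tK-K$ and
$\theta=3\Gamma^{3/2}g$. We claim that
\begin{equation}\label{e:D}
\n{DL^t}\le\theta\tau\zeta^t\qquad\text{for all }t\ge0 .
\end{equation}
If $g>1$, then $\n P,\n\tP\le\Gamma g$, and~\eqref{e:K} gives
$\n D\le2\sqrt{\Gamma g}\le\theta$, which suffices. Let now $g\le1$, so that
$\n\tP\le\Gamma$. From $RK=-B^*PL$ and $\tLam\tK=-\tB^*\tP\tA$ we obtain
\[
-\tLam D=RK+\tB^*\tP(\tA+\tB K)
=\tB^*\tP(\tA+\tB K-L)+(\tB^*\tP-B^*P)L .
\]
Here $\n{\tA+\tB K-L}\le\Gamma g$ and
$\n{\tB^*\tP-B^*P}\le g\n\tP+\n Bg\le2\Gamma g$. Also,
$\tLam\succeq I$ and $\tLam\succeq\tB^*\tP\tB$ imply
$\n{\tLam^{-1}\tB^*\tP^{1/2}}^2\le\n{\tLam^{-1}}\le1$, whence
$\n{\tLam^{-1}\tB^*\tP}\le\Gamma^{1/2}$. Thus
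\[
\n{DL^t}\le\Gamma^{3/2}g\n{L^t}+2\Gamma g\n{L^{t+1}}\le\theta\tau\zeta^t,
\]
and~\eqref{e:D} is proved.

Let $z$ be the trajectory that defines $\hat\cJ$, and let $v=Dz$. Then
$z_{t+1}=Lz_t+Bv_t$ and $\n{z_0}\le\kappa$. Lemma~\ref{l:young}
and~\eqref{e:smallJ} give
\[
\n v_N\le\theta\sqrt\beta\,\kappa+\frac{\theta\tau\n B}{1-\zeta}\n v_N
\le\theta\sqrt\beta\,\kappa+\tfrac12\n v_N ,
\]
so $\n v_{\ell^2}\le2\theta\sqrt\beta\,\kappa$. The same lemma, applied to the
identity operator, shows that $z$ is square-summable. Lemma~\ref{l:square} with
$w=0$ now yields
\[
0\le\hat\cJ-\cJ=\sum_{t\ge0}\ip{v_t,\Lambda v_t}
\le36\,\n\Lambda\,\Gamma^3g^2\kappa^2\beta .
\]
It remains to note that $\n\Lambda\le\n R+(\Gamma-1)^3\le\n R\,\Gamma^3$. \qed

\section{The convention in Remark~\ref{r:g}}\label{app:ex}

This example is not used in the proofs. It shows that the error on $P$ alone
does not control the excess cost, even for a Nystr\"om model.

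Take $k(x,y)=\max\{0,1-|x-y|\}$ on $\R$, with $n=2$, $m=1$ and $\gamma=R=1$. Let
$(x_1,x_2,x_3)=(0,0,1)$ and $(u_1,u_2)=(1,-1)$. Then $\psi(0),\psi(1)$ are
orthonormal, $SS^*=I$ and $S\Pin=S$. Writing $\xi=\ip{z,\psi(0)}$, we have
\[
G(z,u)=\tfrac14(\xi+u)\psi(0)+\tfrac14(\xi-u)\psi(1),
\]
and $\tG$ keeps one of the two terms, depending on the output landmark. Let $P$
have the matrix
$\left(\begin{smallmatrix}16&-12\\-12&16\end{smallmatrix}\right)$ in the basis
$\psi(0),\psi(1)$, and be the identity on the orthogonal complement. Set
$Q=P-\frac12\psi(0)\otimes\psi(0)$. Assumption~\ref{a:lqr} holds, because
$Q\succeq I$ and $\n A,\n\tA<1$. We compute
\[
u^2+\ip{G(z,u),PG(z,u)}=\tfrac12\xi^2+\tfrac92u^2,\qquad
u^2+\ip{\tG(z,u),P\tG(z,u)}=u^2+(\xi\pm u)^2 .
\]
Both expressions have minimum $\xi^2/2=\ip{z,(P-Q)z}$ over $u$. So $P$ solves
both Riccati equations, and $\tP=P$. The minimizers are $Kz=0$ and
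$\tK z=\mp\xi/2$. As $\n{A+B\tK}<1$, Lemma~\ref{l:square} applies, and for
$x_0=0$ it gives $\hat\cJ-\cJ\ge\frac92\cdot\frac14>0$. Allowing
$g(\epsilon)=0$ in \cite[Theorem~8]{source} would give $\hat\cJ\le\cJ$ instead.

\end{document}
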